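\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\def\NN{\mathbb N}
\def\ZZ{\mathbb Z}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\DD{\mathbb D}
\def\E{\mathcal E}
\def\sgn{\mathrm{sgn}}
\def\Exc{\mathrm{Exc}}

\title{The Exact Learning Exponent of Hinge-Loss Shallow Networks on Korobov Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine the learning rate of wide shallow ReLU networks trained with the hinge loss when the regression function lies in the Korobov space $X^{2,\infty}([-1,1]^d)$, $d\ge2$. With the best weight decay, the worst-case excess misclassification error is $N^{-(d+3)/(d^2+3d+6)}$ up to a logarithmic factor. Under the Tsybakov noise condition we find the exponent for every noise parameter $\theta$; it changes form at $\theta(d-3)=6$. Thus the hinge loss suffers from the curse of dimensionality. It does so even for a uniform marginal and polynomial regression functions of degree at most four. With the loss $(1-v)_+^\eta$ for any $\eta>1$, the same networks attain $N^{-3/14}$ or better in every dimension. The analysis rests on the sharp order of approximation of the Bayes rule by networks of bounded total weight.
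\end{abstract}

\section{Introduction}

Mixed smoothness is a standard assumption for avoiding the curse of dimensionality. We show that, for shallow network classifiers, whether it helps depends on the loss function.

Let $D=[-1,1]^d$ with $d\ge2$. Let $\rho$ be a Borel probability measure on $D\times\{-1,1\}$ with marginal $\rho_X$ and regression function $f_\rho(x)=\EE[y|x]$. The misclassification error $\mathcal R(C)=\mathrm{Prob}\{C(x)\ne y\}$ is minimized by the Bayes rule $f_c=\sgn(f_\rho)$, where $\sgn(0)=1$. We write
\[
\Exc(f)=\mathcal R(\sgn(f))-\mathcal R(f_c)=\int_{\{\sgn(f)\neq f_c\}}|f_\rho|\,d\rho_X .
\]
For the $\eta$-norm loss $\phi(v)=(1-v)_+^\eta$ and an i.i.d.\ sample $z=\{(x_i,y_i)\}_{i=1}^N$, put
\[
\E(f)=\int\phi(yf(x))\,d\rho,\qquad \E_z(f)=\frac1N\sum_{i=1}^N\phi(y_if(x_i)).
\]
The case $\eta=1$ is the hinge loss. Truncation to $[-1,1]$ is denoted by $\pi$.

A shallow network of width $m$ with activation $\sigma(v)=v_+$ is a function
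\[
f(x)=\beta_0+\sum_{k=1}^m\beta_k\sigma(\alpha_k\cdot x-b_k).
\]
We study two algorithms. The first is Tikhonov regularization of the weights, or \emph{weight decay}, with any width $m>N$:
\begin{equation}\label{wd}
f_{z,\lambda}\in\arg\min\Big\{\E_z(f)+\frac\lambda2\sum_{k=1}^m\big(\beta_k^2+|\alpha_k|^2\big)\Big\}.
\end{equation}
The second outputs a minimizer $f_z$ of $\E_z$ over
\begin{equation}\label{HmB}
\mathcal H_{m,B}=\Big\{\sum_{k=1}^m\beta_k\sigma(\alpha_k\cdot x-b_k):\ \|\alpha_k\|_1\le1,\ |b_k|\le1,\ |\beta_k|\le\frac Bm\Big\}.
\end{equation}
For $B\asymp m^{(d+2)/(10d)}$ this is the hypothesis space of Liu \cite{Liu}, except that we allow $b_k<0$ so that constants are included.

\begin{definition}
The \textbf{Korobov space} $X^{2,\infty}(D)$ is the set of $f\in C(D)$ that vanish on $\partial D$ and have $D^kf\in L_\infty(D)$ whenever $\|k\|_\infty\le2$. Its norm is $\|\partial_1^2\cdots\partial_d^2f\|_\infty+\|f\|_\infty$.
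\end{definition}

Building on \cite{LMZ}, Liu \cite{Liu} states learning rates for all $\eta\ge1$ whose exponents stay away from zero as $d\to\infty$. They are conditional on an approximation bound modelled on the case where the minimizer $f_\rho^\phi$ of $\E$ is a Korobov function. For $\eta>1$ this is natural, because $f_\rho^\phi$ is a smooth function of $f_\rho$. For $\eta=1$ the minimizer is the discontinuous function $f_c$, and it was left open what smoothness of $f_\rho$ gives. There are reasons to expect good rates. The hinge loss has a linear comparison inequality \cite{Zhang,CWYZ,BJM}, and it gives fast rates for Gaussian kernels \cite{SS} and nearly optimal rates for deep networks \cite{KOK,ZSZ}. Whether non-smooth losses are structurally inferior is also asked in \cite{CV}. We determine the exponent for shallow networks, and find that it is of order $1/d$.

The closest negative results concern halfspaces, learned by linear predictors \cite{BLSS,ABHU} or by kernel methods in growing dimension \cite{DLS}. They give inconsistency or approximation ratios rather than rates. Our lower bounds use two ideas that appear in \cite{DLS}: placing unequal masses on the two sides of a thin margin, and playing this against interpolation of noise. That radial functions are hard for shallow networks is known from \cite{ES,SaSh,OWSS}. The upper bound uses the parabolic scaling familiar from curvelets \cite{CD}. The two external results on networks that we need are stated in Lemma \ref{known}.

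\section{Main Results}

\begin{definition}
For $\theta\ge0$, let $\mathcal P_\theta$ be the set of all $\rho$ such that $f_\rho$ agrees $\rho_X$-a.e.\ with an element of the unit ball of $X^{2,\infty}(D)$ and the Tsybakov noise condition
\[
\rho_X\{|f_\rho|\le c_\theta t\}\le t^\theta,\qquad t>0,
\]
holds. For $\theta=0$ the noise condition is void.
\end{definition}

The upper bounds below hold for every $c_\theta>0$. The lower bounds assume $c_\theta\le c_0/4$, where $c_0=c_0(d)$ is fixed in Section \ref{prelim}. Constants $c,C$ depend only on $d,\theta,c_\theta$, and on $\eta$ or $A$ where these occur. All statements hold for any choice of minimizers.

\subsection{Approximation rate of the Bayes rule}

Let $\DD$ be the set of neurons $\sigma(\alpha\cdot x-b)$ with $|\alpha|=1$ and $|b|\le\sqrt d$. Let $V$ be the space of functions $f=\beta_0+\int_{\DD}\varsigma\,d\mu(\varsigma)$ on $D$, where $\mu$ is a finite signed measure. The seminorm $|f|_V$ is the least total variation of such a $\mu$. Every $f\in\mathcal H_{m,B}$ has $|f|_V\le B$.

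\begin{theorem}\label{T1}
Let $\eta=1$. For $B\ge1$,
\[
\sup_{\rho\in\mathcal P_\theta}\ \inf_{|f|_V\le B}\{\E(f)-\E(f_c)\}\asymp B^{-\frac{2(1+\theta)}{d+1}} .
\]
\end{theorem}

So for $\eta=1$ the approximation hypothesis of \cite{Liu} does not follow from Korobov smoothness of $f_\rho$. The proof is in the appendix.

\subsection{Misclassification rate under noise conditions}

Put
\[
s=\frac{2d}{d+3},\qquad q=\frac{s(d+1)}2=\frac{d(d+1)}{d+3},
\]
\[
\gamma_0=\frac{1+\theta}{q+2+\theta},\qquad
\gamma=\frac{1+\theta}{q+\max\{2+\theta,\ s(1+\theta)\}} .
\]
Then $\gamma=\gamma_0$ exactly when $\theta(d-3)\le6$. For $\theta=0$ both equal $(d+3)/(d^2+3d+6)$.

\begin{theorem}\label{T2}
Let $\eta=1$ and $\theta\ge0$. For all large $N$,
\begin{equation}\label{main}
cN^{-\gamma}\le\inf_{\lambda>0}\ \sup_{\rho\in\mathcal P_\theta}\EE\,\Exc(f_{z,\lambda})\le CN^{-\gamma}\log^3N .
\end{equation}
Moreover, for each large $N$ there is one $\rho\in\mathcal P_\theta$ with
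\begin{equation}\label{oracle}
\EE\inf_{\lambda>0}\Exc(f_{z,\lambda})\ge cN^{-\gamma_0}.
\end{equation}
\end{theorem}

These lower bounds concern the misclassification error itself, not the excess hinge risk. By \eqref{oracle}, no data-driven choice of $\lambda$ removes the curse. The constrained algorithm behaves in the same way.

\begin{theorem}\label{T3}
Let $\eta=1$ and fix $A\ge1$. For all large $N$ and all $m,B$ with $1\le B\le Am^{(d+3)/(2d)}$, the minimizer $f_z$ over $\mathcal H_{m,B}$ satisfies
\[
\sup_{\rho\in\mathcal P_\theta}\EE\,\Exc(f_z)\ge cN^{-\gamma_0}.
\]
For suitable $m,B$ in this range, the supremum is at most $CN^{-\gamma}\log^3N$.
\end{theorem}

This range contains the weight bound of \cite{Liu} for every width $m$.

\subsection{Uniform marginal}

The hard distributions in Theorems \ref{T2} and \ref{T3} have atoms. The curse does not depend on this.

\begin{theorem}\label{T4}
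Let $\eta=1$, $d\ge4$ and $D_0=[-\frac34,\frac34]^d$. For all large $N$ and every $\lambda>0$ there is $\rho\in\mathcal P_0$ such that $\rho_X$ is uniform on $D_0$, $f_\rho$ is a polynomial of degree at most four on $D_0$, and
\[
\EE\,\Exc(f_{z,\lambda})\ge N^{-\frac4{d+4}}(\log N)^{-C}.
\]
\end{theorem}

\subsection{Comparison with other losses}

The next statement is of the type given in \cite{Liu}. We include a proof so that the comparison concerns the same algorithm and the same class.

\begin{proposition}\label{P}
For a suitable $\lambda$, we have $\sup_{\rho\in\mathcal P_\theta}\EE\,\Exc(f_{z,\lambda})\le CN^{-\gamma'}\log^3N$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\eta>1$ and $\gamma'=\frac3{3+2s}\cdot\frac{1+\theta}{2+\theta}$.
\item[(b)] $\eta=1$, the term $\E_z(f)$ in \eqref{wd} is replaced by $\E_z(\pi f)$, and $\gamma'$ is $\gamma$ with $q$ replaced by $4s/3$.
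\end{enumerate}
In both cases $\gamma'>3/14$ for all $d$ and $\theta$.
\end{proposition}

\section{Proof of Main Results}

Throughout this section $\eta=1$.

\subsection{Preliminaries}\label{prelim}

A Korobov function is obtained from $\partial_1^2\cdots\partial_d^2f$ by applying the Dirichlet Green operator of $[-1,1]$ in each variable. Hence every $f$ in the unit ball satisfies $|f|\le\frac12$, and $|D^kf|\le1$ for $\|k\|_\infty\le2$.

Fix smooth cutoffs $\chi_1,\chi_2,\chi_3$ supported in the interior of $D$. They equal $1$ on $\{|x|\le0.6\}$, on $[0.6,0.7]^d$ and on $D_0$ respectively, and $\chi_1,\chi_2$ have disjoint supports. Choose $c_0=c_0(d)>0$ so that
\[
c_0\chi_1\,(|x|^2-\tfrac14)-r\chi_2,\qquad c_0\chi_3\,\big(t^2-(|x|^2-\tfrac14)^2\big),\qquad r\chi_3
\]
lie in the unit ball of $X^{2,\infty}(D)$ whenever $0\le r\le c_0$ and $0\le t\le1$.

By homogeneity of $\sigma$, the penalty in \eqref{wd} can be replaced by $\lambda\sum_k|\beta_k||\alpha_k|$; see \cite{NTS,Bach}. By Carath\'eodory's theorem, the sample values of any $f\in V$ are matched by a constant and $N+1$ neurons from $\DD$ of total weight at most $|f|_V$. Therefore
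\begin{equation}\label{convex}
f_{z,\lambda}\ \text{ minimizes }\ \E_z(f)+\lambda|f|_V\ \text{ over }V .
\end{equation}

\begin{lemma}\label{known}
\begin{enumerate}
\item[(a)] \emph{(Mao, Siegel and Xu \cite[Theorem 1]{MSX})} $|f|_V\le C\|f\|_{H^{(d+3)/2}(\RR^d)}$.
\item[(b)] \emph{(Siegel \cite[Theorem 3]{Siegel})} For $f\in V$ and $n\ge2$ there is a network $f_n$, made of a constant and $n$ neurons from $\DD$ of total weight at most $|f|_V$, such that
\[
\|f-f_n\|_\infty\le C|f|_V\,n^{-\frac{d+3}{2d}},\qquad
\|\nabla(f-f_n)\|_\infty\le C|f|_V\,n^{-\frac{d+1}{2d}} .
\]
\end{enumerate}
\end{lemma}

Both results are stated on the unit ball, and we have dilated by $\sqrt d$. Part (b) is stated for probability measures, and we have applied it to the positive and negative parts of $\mu$.

Fix a smooth $\varphi:\RR^d\to[0,1]$ supported in the unit ball with $\varphi(0)=1$. We call $\varphi((\cdot-x)/w)$ a \emph{bump} of radius $w$. Take $n$ bumps $\varphi_i$ of radius $w\le1$ on disjoint balls, and numbers $|\xi_i|\le1$. Part (a) and interpolation between integer Sobolev norms give
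\begin{equation}\label{bumps}
\Big|\sum_{i=1}^n\xi_i\varphi_i\Big|_V\le C\sqrt n\,w^{-3/2}.
\end{equation}
For $w\asymp n^{-1/d}$ the right side is $Cn^{1/s}$. Rounding the parameters in part (b) bounds the covering numbers in the uniform norm:
\begin{equation}\label{cover}
\log\mathcal N\big(\{\pi f:|f|_V\le B\},\delta\big)\le C(B/\delta)^s\log(2B/\delta),\qquad 0<\delta\le1\le B .
\end{equation}
Here we may assume $|\beta_0|\le CB$, since otherwise $\pi f\equiv\pm1$.

\subsection{General error bound}

The following lemma is proved in the appendix.

\begin{lemma}\label{sign}
Suppose that $F$ and its derivatives of order at most two are bounded by $1$ on $D$, and let $0<t\le1$. Then there is $g\in V$ with $|g|\le1$, with $g=\sgn(F)$ wherever $|F|\ge t$, and with $|g|_V\le Ct^{-(d+1)/2}$.
\end{lemma}

Put $v_f=1-f_c\,\pi f\in[0,2]$. Then $\phi(y\,\pi f)-\phi(yf_c)=yf_cv_f$, so
\[
\Delta(f):=\E(\pi f)-\E(f_c)=\int|f_\rho|v_f\,d\rho_X\ \ge\ \Exc(f).
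\]
Let $\Delta_z(f)=\E_z(\pi f)-\E_z(f_c)$ and $\kappa=\min\{\frac{1+\theta}{2+\theta},\frac1s\}$. To bound the sample error we approximate $v_f$ from below along a chain. This gives every link its own variance bound.

\begin{lemma}\label{sample}
For $\rho\in\mathcal P_\theta$, with probability at least $1-1/N$, all $f\in V$ satisfy
\[
\Delta(f)\le2\Delta_z(f)+C_*\Big(\frac{(1+|f|_V)^s}{N}\Big)^{\kappa}\log^3N .
\]
\end{lemma}

\begin{proof}
Since $|\Delta|,|\Delta_z|\le2$, it is enough to treat $|f|_V\le B$ for the $O(\log N)$ dyadic values $1\le B\le N^{1/s}$. Let $a_j=(2^jB)^s/N$, and let $J=O(\log N)$ be the largest index with $a_J\le1$.

For $0\le j\le J$, let $f_j$ be a nearest element to $\pi f$ in a $2^{-j}$-net from \eqref{cover}. Set $v_j=(v_{f_j}-2^{-j})_+$ and $v_{-1}=0$. Then $0\le v_j\le v_f\le v_j+2^{1-j}$. Hence $\delta_j=v_j-v_{j-1}$ satisfies $|\delta_j|\le\min\{v_f,2^{2-j}\}$. Splitting according to whether $|f_\rho|\le r$, we get
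\[
\int\delta_j^2\,d\rho_X\le C4^{-j}r^\theta+C2^{-j}\Delta(f)/r,\qquad r>0 .
\]
There are at most $\exp(CNa_j\log N)$ possible functions $\delta_j$. Take $r=a_j^{1/(2+\theta)}$. By Bernstein's inequality and a union bound, with probability $1-1/N$ the empirical mean of every $yf_c\delta_j$ differs from its expectation by at most
\[
C\Big(a_j\log N\int\delta_j^2\,d\rho_X\Big)^{1/2}+C2^{-j}a_j\log N
\le\frac{\Delta(f)}{2(J+1)}+C2^{-j}a_j^{\frac{1+\theta}{2+\theta}}\log^2N .
\]
The sequence $2^{-j}a_j^{(1+\theta)/(2+\theta)}$ is geometric. Its values at $j=0$ and $j=J$ are at most $C(B^s/N)^\kappa$, because $2^{-J}\le2(B^s/N)^{1/s}$. The same bound holds for the remainder $v_f-v_J$. Summing over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{T2}]
Let $t=N^{-\gamma/(1+\theta)}$ and $B_0=t^{-(d+1)/2}$. Then $(B_0^s/N)^\kappa=t^{1+\theta}$. Since $s\kappa\le1$,
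\[
\big((1+|f|_V)^s/N\big)^\kappa\le t^{1+\theta}(2+|f|_V/B_0).
\]
Take $\lambda=C_*t^{1+\theta}B_0^{-1}\log^3N$, and let $g$ be given by Lemma \ref{sign} with $F=f_\rho$. Then $|g|_V\le CB_0$ and $\Delta(g)\le Ct^{1+\theta}$. Truncation does not increase the loss. So on the event of Lemma \ref{sample}, \eqref{convex} gives
\begin{align*}
\Delta(f_{z,\lambda})&\le2\big(\Delta_z(f_{z,\lambda})+\lambda|f_{z,\lambda}|_V\big)+Ct^{1+\theta}\log^3N\\
&\le2\Delta_z(g)+Ct^{1+\theta}\log^3N .
\end{align*}
Take expectations and use $\EE\Delta_z(g)=\Delta(g)$. The exceptional event contributes $O(1/N)$.
\end{proof}

\subsection{Hard distributions}

Let $M_f(\varrho)$ be the mean of $f$ over the sphere of radius $\varrho$ about the origin. The next lemma says that a network of small seminorm cannot jump across a sphere, and that a small finite set of points already detects this.

\begin{lemma}\label{sphere}
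\begin{enumerate}
\item[(a)] If $[\varrho-dh,\varrho]\subset[\frac14,\frac34]$, then for all $f\in V$,
\[
\Big|\sum_{l=0}^d(-1)^l\binom dlM_f(\varrho-lh)\Big|\le Ch^{\frac{d+1}2}|f|_V .
\]
\item[(b)] Let $h$ be small, $k=\lceil h^{-q}\rceil$ and $\varrho_l=\frac12+(1-2l)h$. There are distinct unit vectors $\omega_1,\dots,\omega_k$ such that
\[
\nu(f):=\frac1k\sum_{i=1}^k\sum_{l=0}^d(-1)^l\binom dlf(\varrho_l\omega_i)
\]
satisfies $|\nu(f)|\le C_1h^{\frac{d+1}2}|f|_V$ for all $f\in V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both functionals vanish on affine functions, and $\sigma(v)=\sigma(-v)+v$. So it suffices to treat $f=\sigma(\alpha\cdot x-b)\in\DD$ with $b\ge0$.

(a) We have $M_f(\varrho)=c\int_{-1}^1(\varrho\tau-b)_+(1-\tau^2)^{(d-3)/2}d\tau$. The substitution $\tau=1-(1-b/\varrho)v$ gives
\[
M_f(\varrho)=c\,(\varrho-b)_+^{\frac{d+1}2}\varrho^{\frac{1-d}2}\int_0^1(1-v)v^{\frac{d-3}2}\big(2-(1-b/\varrho)v\big)^{\frac{d-3}2}dv .
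\]
This is $(\varrho-b)_+^{(d+1)/2}$ times a smooth function on $[\frac14,\frac34]\times[0,\sqrt d]$. Its differences of order $d\ge(d+1)/2$ are therefore $O(h^{(d+1)/2})$, uniformly in $b$.

(b) Draw the $\omega_i$ independently and uniformly. By (a), $|\EE\nu(f)|\le Ch^{(d+1)/2}$. Each inner sum is at most $Ch$ in absolute value, and it vanishes unless $|\alpha\cdot\omega_i-2b|\le Ch$. This event has probability at most $Ch^\iota$, where $\iota=1$ for $d\ge3$ and $\iota=\frac12$ for $d=2$. Apply Bernstein's inequality on a net of mesh $h^{(d+1)/2}$ in $(\alpha,b)$. With positive probability, all $f\in\DD$ satisfy
\[
|\nu(f)|\le Ch^{\frac{d+1}2}+C\big(h^{1+\frac{\iota+q}2}+h^{1+q}\big)\log\frac1h .
\]
Since $q=d-2+\frac6{d+3}$, both exponents in the parentheses exceed $(d+1)/2$.
\end{proof}

We now define distributions with regression function $c_0\chi_1(|x|^2-\frac14)-r\chi_2$. The marginal has up to three parts.

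\emph{The shell part}, with parameters $h,\epsilon$, is the measure $\epsilon(\mu_++4\mu_-)/|f_\rho|$, where
\[
\mu_+=\frac1k\sum_{i=1}^k\delta_{\varrho_0\omega_i},\qquad
\mu_-=\frac1k\sum_{i=1}^k\sum_{l=1}^d\binom dl\delta_{\varrho_l\omega_i}.
\]
On its atoms $c_0h/2\le|f_\rho|\le Ch$. The function $f_\rho$ is positive on the atoms of $\mu_+$ and negative on those of $\mu_-$.

\emph{The flat part}, with parameters $j,r$, puts mass $1/(Nr^2)$ on each point of a $cj^{-1/d}$-separated set $T\subset[0.6,0.7]^d$ with $j$ elements. On $T$ we have $f_\rho=-r$.

\emph{The remaining mass} is placed at the origin, where $f_\rho=-c_0/4$.

For a suitable constant $C_2$, the conditions
\begin{equation}\label{admissible}
C_2\epsilon\le h^{1+\theta},\qquad 2j\le Nr^{2+\theta},\qquad r\le c_0
\end{equation}
ensure that the first two parts have masses at most $h^\theta/2$ and $r^\theta/2$. Since $c_\theta\le c_0/4$, this gives $\rho\in\mathcal P_\theta$.

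For an atom $x$ of mass $p_x$, let $n_x^\pm$ count the sample points at $x$ with label $\pm1$, and put $w_x=(n_x^+-n_x^-)/N$. Then $\EE w_x=p_xf_\rho(x)$ and $\mathrm{Var}\,w_x\le p_x/N$. Given $f$, write $u=f+1$ and $\bar u=\pi f+1\in[0,2]$. The definition of the hinge loss gives
\begin{equation}\label{atoms}
\E_z(f)-\E_z(-1)\ge\sum_x\Big(-w_x\bar u(x)+\frac{\min\{n_x^+,n_x^-\}}N|u(x)-\bar u(x)|\Big).
\end{equation}
Put $a_\pm=\int\bar u\,d\mu_\pm$ and $a_0=\int|u-\bar u|\,d(\mu_++\mu_-)$. Since $\nu(u)=\nu(f)$, we have $\int u\,d\mu_+\le\int|u|\,d\mu_-+\nu(f)$, and hence
\begin{equation}\label{cert}
a_+\le a_-+a_0+\nu(f).
\end{equation}
Finally, when the shell part is present, the sum over all atoms satisfies
\begin{equation}\label{Lambda}
\Lambda:=\sum_x\frac1{N|f_\rho(x)|}\le\frac{C_3k}{Nh}+\frac j{Nr}.
\end{equation}

\begin{lemma}[underfitting]\label{under}
Suppose that the shell part is present, $h$ is small and $\Lambda\le\epsilon/2000$. With probability at least $0.995$ the following holds. If $f\in V$ and $\Omega\ge0$ satisfy
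\[
\E_z(f)+\Omega\le\E_z(-1)\qquad\text{and}\qquad\nu(f)\le\frac\Omega{2\epsilon}+\frac1{100},
\]
then $\Exc(f)\ge\epsilon/2$. In particular, $\Exc(f_{z,\lambda})\ge\epsilon/2$ for all $\lambda\ge\lambda_*:=2C_1\epsilon h^{(d+1)/2}$.
\end{lemma}

\begin{proof}
Let $\zeta=\sum_x(w_x-\EE w_x-\frac12|\EE w_x|)_+$. The inequality $(X-a)_+\le X^2/(4a)$ gives $\EE\zeta\le\Lambda/2$. So $\zeta\le\epsilon/10$ except with probability $1/400$.

The hypothesis on $\Lambda$ implies $\epsilon\ge ck/(Nh)$. Hence every shell atom has $Np_x\ge ch^{-2}$. By Chernoff's bound, except with probability $1/400$, all shell atoms satisfy
\[
\min\{n_x^+,n_x^-\}/N\ge p_x/8\ge2\epsilon(\mu_++\mu_-)(\{x\}).
\]
On these two events, \eqref{atoms} yields
\[
\Omega+2\epsilon a_-+2\epsilon a_0\le\tfrac32\epsilon a_++2\zeta .
\]
Together with \eqref{cert} this gives $2\epsilon a_+\le\frac32\epsilon a_++\frac\epsilon5+\frac\epsilon{50}$, so $a_+<\frac12$. Thus $\mu_+\{f\ge0\}<\frac12$, and $\Exc(f)\ge\epsilon\,\mu_+\{f<0\}\ge\epsilon/2$.

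For the last claim take $\Omega=\lambda|f_{z,\lambda}|_V$ and use Lemma \ref{sphere}(b).
\end{proof}

\begin{lemma}[overfitting]\label{over}
Suppose that the flat part is present, $N$ is large, and $r\le r_0$ for a small constant $r_0\le c_0$. Let $T_+=\{x\in T:w_x\ge1/(Nr)\}$. Then $\EE|T_+|\ge j/50$, and for all $\lambda>0$,
\[
\Exc(f_{z,\lambda})\ge\frac{|T_+|}{Nr}-C_4\lambda j^{1/s}.
\]
\end{lemma}

\begin{proof}
For $x\in T$, the variable $Nw_x$ has mean $-1/r$ and variance $(1-1/N)/r^2$. By the Berry--Esseen theorem, the probability that $Nw_x\ge1/r$ is within $C(r+1/N)$ of the standard normal tail at $2$. That tail exceeds $0.022$.

Let $T'=\{x\in T_+:f_{z,\lambda}(x)<0\}$. Add to $f_{z,\lambda}$ a bump of radius $cj^{-1/d}$ at each point of $T'$. This changes no value at another atom. On $(-\infty,1)$, the contribution of an atom $x$ to $\E_z$ has slope at most $-w_x$. So $\E_z$ drops by at least $|T'|/(Nr)$. By \eqref{convex} and \eqref{bumps}, $|T'|/(Nr)\le C_4\lambda j^{1/s}$. Each point of $T_+\setminus T'$ is misclassified and contributes $1/(Nr)$ to the excess error.
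\end{proof}

\subsection{Lower bounds under Tsybakov noise conditions}

\begin{proof}[Proof of the lower bounds in Theorem \ref{T2}]
To prove \eqref{oracle}, use both parts, with
\[
\epsilon'=\frac{C_3k}{Nh},\qquad\epsilon=4000\epsilon',\qquad j=\lfloor c_1k\rfloor,\qquad r=\frac{jh}{C_3k}.
\]
Then $j/(Nr)=\epsilon'$, so $\Lambda\le\epsilon/2000$ by \eqref{Lambda}. Since $j^{1/s}\le(2c_1)^{1/s}h^{-(d+1)/2}$, we can fix $c_1$ so small that $C_4\lambda_*j^{1/s}\le\epsilon'/200$. Now $r\asymp h$. So \eqref{admissible} holds for
\begin{equation}\label{h}
h=A_0N^{-1/(q+2+\theta)}
\end{equation}
with a large constant $A_0$. This gives $\epsilon'\asymp N^{-\gamma_0}$.

Apply Lemma \ref{over} for $\lambda\le\lambda_*$ and Lemma \ref{under} for $\lambda\ge\lambda_*$. Since $|T_+|/(Nr)\le\epsilon'\le\epsilon/2$, with probability at least $0.995$ we have
\[
\inf_\lambda\Exc(f_{z,\lambda})\ge\frac{|T_+|}{Nr}-\frac{\epsilon'}{200}.
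\]
The expectation of the left side is thus at least $\epsilon'(\frac1{50}-\frac1{200}-\frac1{200})$. This proves \eqref{oracle}, and also the lower bound in \eqref{main} when $\gamma=\gamma_0$.

Now let $\gamma<\gamma_0$. First omit the shell part, and take $r=r_0$ and $j=\lfloor r_0^{2+\theta}N/2\rfloor$. By Lemma \ref{over}, there is $c_2>0$ such that $\EE\,\Exc(f_{z,\lambda})\ge c$ for $\lambda\le c_2N^{-1/s}$.

For larger $\lambda$, omit the flat part, and take $h=N^{-\gamma/(1+\theta)}$ and $\epsilon=c_3h^{1+\theta}$. Then $\lambda_*=2C_1c_3N^{-1/s}$. For small $c_3$, this is at most $c_2N^{-1/s}$ and \eqref{admissible} holds. Also $\Lambda=o(\epsilon)$, because $Nh^{q+2+\theta}\to\infty$. Lemma \ref{under} gives $\EE\,\Exc(f_{z,\lambda})\ge cN^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We first convert networks into elements of $\mathcal H_{m,B}$. Let $f$ consist of a constant and $n$ neurons from $\DD$ of total weight at most $W$, where $W\ge1$, and suppose that $|f|\le2$ at some point. We claim that
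\begin{equation}\label{convert}
f\in\mathcal H_{m,B}\quad\text{if }B\ge CW\text{ and }m\ge2n+2 .
\end{equation}
Indeed, after rescaling, $f$ is a combination of $n+1$ neurons with $\|\alpha\|_1\le1$ and $|b|\le1$, of total weight at most $B/2$. One of them represents the constant. Split a neuron of weight $\beta$ into $\lceil m|\beta|/B\rceil$ equal copies. This uses at most $m/2+n+1\le m$ neurons.

Take $h$ and $\epsilon$ as in the proof of \eqref{oracle}. Suppose first that $C_1Bh^{(d+1)/2}\le1/100$, and omit the flat part. Since $-1\in\mathcal H_{m,B}$, Lemma \ref{under} applies to $f_z$ with $\Omega=0$.

Otherwise $B\ge ck^{1/s}$, and so $m\ge(B/A)^s\ge ck$. Omit the shell part, and take $r=h$ and $j=\lfloor c_4k\rfloor$ with $c_4$ small. Then \eqref{admissible} holds. By \eqref{bumps}, Carath\'eodory's theorem and \eqref{convert}, $\mathcal H_{m,B}$ interpolates every $\pm1$ pattern on $T\cup\{0\}$. So $f_z$ minimizes the loss at each atom separately, which forces $f_z\ge1$ on $T_+$. Hence $\EE\,\Exc(f_z)\ge j/(50Nh)\ge cN^{-\gamma_0}$.

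For the upper bound, take $t,B_0,g$ as in the proof of the upper bound in Theorem \ref{T2}, and let $B=CB_0$. If $m$ is large enough in terms of $N$, then Lemma \ref{known}(b) and \eqref{convert} provide an element of $\mathcal H_{m,B}$ within $t^{1+\theta}$ of $g$. So $\Delta_z(f_z)\le\Delta_z(g)+t^{1+\theta}$, and Lemma \ref{sample} finishes the proof.
\end{proof}

\subsection{Lower bound for the uniform marginal}

\begin{proof}[Proof of Theorem \ref{T4}]
Let $t=A_1(\log N/N)^{1/(d+4)}$ and $\lambda_1=A_2t^{(d+7)/2}$, with large constants $A_1,A_2$. We again write $u=f+1$. Let $\|\cdot\|_1$ be the norm of $L_1(\rho_X)$, and let $P_N$ be the empirical measure of the $x_i$.

\medskip\noindent\emph{Step 1: for $\lambda\ge\lambda_1$ the network misses a thin shell.}
Take $f_\rho=c_0(t^2-(|x|^2-\frac14)^2)$ on $D_0$. Then $\Exc(-1)\ge ct^3$. So it suffices to show that $f_{z,\lambda}\equiv-1$ on $D_0$ with probability at least $\frac12$.

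Put $L(1,u)=-u$ and $L(-1,u)=u_+$. The function $L$ is positively homogeneous and $1$-Lipschitz in $u$, and $\phi(yf)-\phi(-y)\ge L(y,u)$. Define a radial function $\psi$ by
\[
\int u\psi\,d\rho_X=-C't^2\int_{|\varrho-1/2|\le3t}\ \sum_{l=0}^d(-1)^l\binom dlM_u(\varrho-lC''t)\,d\varrho .
\]
It is supported on $d+1$ thin shells, on which $|\psi|\asymp C't^2$. Choose $C'$ so that $\psi\le-2c_0t^2$ on the shell $l=0$. Outside that shell $-f_\rho\ge c_0t^2$. On the shells $l\ge1$ we have $-f_\rho\ge c(C''t)^2$. So for a large constant $C''$,
\[
-\tfrac18\le\psi\le-f_\rho-c_0t^2\quad\text{on }D_0 .
\]
By this and Lemma \ref{sphere}(a),
\begin{align}
\EE L(y,u(x))&=\int\Big(-f_\rho u_++\frac{1+f_\rho}2(-u)_+\Big)d\rho_X\ge\int u\psi\,d\rho_X+c_0t^2\|u\|_1\nonumber\\
&\ge c_0t^2\|u\|_1-Ct^{\frac{d+7}2}|u|_V .\label{pop}
\end{align}

To pass to the sample, partition $D_0$ into equal cubes of side $\asymp t$. Let $\Pi$ be the orthogonal projection onto the piecewise affine functions. Let $\xi(u)=\frac1N\sum_i\varepsilon_iu(x_i)$ with independent random signs $\varepsilon_i$. Bernstein's inequality, applied to a basis of the affine functions on each cube, gives
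\[
\EE\sup_{\|u\|_1\le1}|\xi(\Pi u)|\le C\sqrt{\log N/(Nt^d)} .
\]
For $\varsigma\in\DD$, the function $\varsigma-\Pi\varsigma$ is bounded by $Ct$ and is supported on a set of measure at most $Ct$. Bernstein's inequality on a net of $\DD$ therefore gives
\[
\EE\sup_{|u|_V\le1}|\xi(u-\Pi u)|\le Ct^{3/2}\sqrt{\log N/N}.
\]
So the set $\{u:t^2\|u\|_1+t^{(d+7)/2}|u|_V\le1\}$ has Rademacher average at most $C\sqrt{\log N/(Nt^{d+4})}$. This is as small as we wish when $A_1$ is large. We apply symmetrization, the contraction principle \cite[Theorem 4.12]{LT} and Markov's inequality, and then use homogeneity. With probability at least $\frac12$, all $u\in V$ satisfy
\[
\frac1N\sum_iL(y_i,u(x_i))\ge\EE L(y,u(x))-\frac{c_0}2\big(t^2\|u\|_1+t^{\frac{d+7}2}|u|_V\big).
\]
With \eqref{pop} and a large $A_2$, this gives $\E_z(f)+\lambda|f|_V\ge\E_z(-1)+\frac{c_0}2t^2\|f+1\|_1$ for all $f\in V$. Hence $f_{z,\lambda}\equiv-1$ on $D_0$.

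\medskip\noindent\emph{Step 2: for $\lambda<\lambda_1$ many sample points get the wrong sign.}
Let $k$ now denote the largest $d$-th power of an integer with
\begin{equation}\label{k}
k\le\min\big\{c_5(\lambda\sqrt N)^{-2d/3},\ N(\log N)^{-4d-4}\big\},
\end{equation}
where $c_5$ is small. Then $k/N\ge N^{-4/(d+4)}(\log N)^{-C}$. Take $f_\rho=-r$ on $D_0$, where $r=c_6\sqrt{k/N}$ and $c_6$ is small. Define
\[
G(u)=\E_z(-1)-\E_z(u-1)=\frac1N\sum_{y_i=1}\min\{u(x_i),2\}-\frac1N\sum_{y_i=-1}u(x_i)_+
\]
and $\Gamma=\max_{u\in V}\{G(u)-\lambda|u|_V\}$. The maximum is attained at $\hat u=f_{z,\lambda}+1$.

Divide $D_0$ into $k$ equal cubes $Q$, and let $\varphi_Q$ be the bump inscribed in $Q$. Put $S_Q=\sum_iy_i\varphi_Q(x_i)$ and $u=\sum_{S_Q>0}\varphi_Q$. Then $G(u)=\frac1N\sum_Q(S_Q)_+$. Each $S_Q$ has mean at least $-rN/k$, variance $\asymp N/k$ and fourth central moment $O((N/k)^2)$. Hence $\EE G(u)\ge c\sqrt{k/N}$. The Efron--Stein inequality gives $\mathrm{Var}\,G(u)\le C/N$. By \eqref{bumps} and \eqref{k}, $\lambda|u|_V\le Cc_5^{3/(2d)}\sqrt{k/N}$. So $\Gamma\ge c\sqrt{k/N}$ with probability tending to one.

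The formula for $G$ shows that $G(\frac43\hat u)\ge\frac43G(\hat u)-\frac23P_N\{\hat u>\frac32\}$. By optimality of $\hat u$, we get $\Gamma\ge\frac43\Gamma-\frac23P_N\{\hat u>\frac32\}$. Therefore, with probability tending to one,
\begin{equation}\label{emp}
P_N\{f_{z,\lambda}>\tfrac12\}\ge\Gamma/2\ge\delta:=c\sqrt{k/N}.
\end{equation}
Since $\Exc(f_{z,\lambda})=r\,\rho_X\{f_{z,\lambda}\ge0\}$, it remains to transfer \eqref{emp} to $\rho_X$.

\medskip\noindent\emph{Step 3: the first term in \eqref{k} is the minimum.}
Here $f_c=-1$, so $\Delta_z(f_{z,\lambda})\le-\lambda|f_{z,\lambda}|_V$. Since $\Delta\ge0$, Lemma \ref{sample} with $\theta=0$ gives
\[
\lambda|f_{z,\lambda}|_V\le C(1+|f_{z,\lambda}|_V)^{s/2}N^{-1/2}\log^3N .
\]
Hence $|f_{z,\lambda}|_V^s\le Ck\log^{2d}N$. By \eqref{cover}, the truncations of all functions obeying this bound have a $\frac14$-net with at most $\exp(Ck\log^{2d+1}N)$ elements. If $g$ is a nearest element to $\pi f$, then $\{f>\frac12\}\subset\{g>\frac14\}\subset\{f>0\}$. By Bernstein's inequality, with probability tending to one,
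\[
P_N\{f_{z,\lambda}>\tfrac12\}\le2\rho_X\{f_{z,\lambda}>0\}+C\frac kN\log^{2d+1}N .
\]
The last term is $o(\delta)$ by \eqref{k}. Thus $\Exc(f_{z,\lambda})\ge r\delta/4\ge ck/N$, as required.

\medskip\noindent\emph{Step 4: the second term in \eqref{k} is the minimum.}
Now $\delta\asymp r\asymp(\log N)^{-2d-2}$. The network may interpolate the sample, and we must rule out that it does so with very narrow spikes.

We first bound its seminorm by a bump interpolant, as in \cite{RZ}. Let $w_i$ be the largest number of the form $2^{-l}N^{-1/d}$, $l\ge0$, that is less than half the distance from $x_i$ to the other sample points. The expected number of $i$ with $w_i=w$ is at most $CN^2w^d$. The function $g_0=\sum_iy_i\varphi((\cdot-x_i)/w_i)$ has $\E_z(g_0)=0$. By \eqref{bumps} and $d\ge4$,
\[
\EE|f_{z,\lambda}|_V\le\EE|g_0|_V\le C\sum_wNw^{(d-3)/2}\le CN^{1/s}.
\]
So $|f_{z,\lambda}|_V\le B:=10CN^{1/s}$ with probability at least $0.9$.

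Let $n=\lfloor N(\log N)^{-4d-6}\rfloor$, and partition $D_0$ into equal cells of side $w\asymp N^{-1/d}(\log N)^{-4d-7}$. If $|f|_V\le B$, then Lemma \ref{known}(b) gives $\|\nabla(f-f_n)\|_\infty=o(1/w)$. Round the parameters of $f_n$ and discard its constant. We obtain a deterministic class $\mathcal G$ with $\log|\mathcal G|\le Cn\log N=o(\delta^2N)$ and the following property: whenever $|f|_V\le B$, there is $g\in\mathcal G$ such that $f-g$ oscillates by at most $\frac12$ on every cell.

For $g\in\mathcal G$, let $E_g$ be the set of $x$ such that $\{x':g(x')\ge g(x)\}$ fills less than a fraction $\delta/4$ of the cell of $x$. Then $\rho_X(E_g)\le\delta/4$. By Hoeffding's inequality, with probability tending to one, $P_N(E_g)\le\delta/2$ for all $g\in\mathcal G$. Also with probability tending to one, no cell contains more than $\log N$ sample points.

Take the $g$ that corresponds to $f_{z,\lambda}$. By \eqref{emp}, at least $\delta N/2$ sample points lie outside $E_g$ and have $f_{z,\lambda}>\frac12$. On the cell of each such point, $f_{z,\lambda}>0$ on a fraction at least $\delta/4$. Hence, with probability at least $\frac12$,
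\[
\Exc(f_{z,\lambda})\ge c\,r\,\delta^2Nw^d/\log N\ge(\log N)^{-C}.\qedhere
\]
\end{proof}

\section{Discussion}

\begin{table}[h!]
\centering
\begin{tabular}{l l l}
\hline\hline
Loss & Setting & Exponent of $1/N$ \\
\hline
hinge & weight decay, or $\mathcal H_{m,B}$ as in Theorem \ref{T3} & exactly $\frac{d+3}{d^2+3d+6}$\\[1ex]
hinge & weight decay, uniform marginal, $d\ge4$ & at most $\frac4{d+4}$\\[1ex]
$\eta>1$ & weight decay & at least $\frac{3(d+3)}{14d+18}$\\[1ex]
hinge & weight decay, output truncated in training & at least $\frac{3(d+3)}{14d+18}$\\[1ex]
\hline
\end{tabular}
\caption{Classification on $X^{2,\infty}(D)$ with no noise condition.}
\label{table}
\end{table}

In Table \ref{table} the hinge loss is strictly worse than every $\eta$-norm loss with $\eta>1$, in every dimension $d\ge2$. More smoothness does not help it. The upper bound uses only two bounded derivatives of $f_\rho$, while the hard regression functions lie in a fixed finite-dimensional space of $C^\infty$ functions. The obstacle is that the hinge loss pushes the network towards the constant values $\pm1$ on the two sides of a curved boundary. Since $\pi(v)=\sigma(v+1)-\sigma(v-1)-1$, the last row shows that two fixed neurons in a second hidden layer remove the curse.

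Three questions remain open here.
\begin{enumerate}
\item For $\theta(d-3)>6$, the best exponent for a data-driven $\lambda$, or for $\mathcal H_{m,B}$, is only located in $[\gamma,\gamma_0]$.
\item For the uniform marginal, the exponent is shown to be of order $1/d$, but its value is not determined.
\item Narrow networks with very large weights, $B\gg m^{(d+3)/(2d)}$, are not covered by Theorem \ref{T3}.
\end{enumerate}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{sign}]
\emph{Affine images of test functions.} For $|\alpha|=1$, Taylor's formula with integral remainder gives
\begin{equation}\label{ridge}
|H(\alpha\cdot x)|_V\le\|H'\|_\infty+\|H''\|_{L_1[-\sqrt d,\sqrt d]} .
\end{equation}
Let $U$ range over a bounded subset of $C_c^\infty(\RR^d)$. Fourier inversion in polar coordinates gives
\[
U(x)=\int_{S^{d-1}}U_\omega(\omega\cdot x)\,d\omega,\qquad U_\omega(v)=c\int_\RR\hat U(\tau\omega)|\tau|^{d-1}e^{i\tau v}d\tau .
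\]
Here $|U_\omega'|\le C$, and two integrations by parts give $|U_\omega''(v)|\le C/(1+v^2)$. By \eqref{ridge}, for every matrix $S$ and vector $a$,
\begin{equation}\label{affine}
|U(Sx+a)|_V\le C\|S\| .
\end{equation}

\emph{Construction.} Let $\delta=1/\lceil d/\sqrt t\rceil$. Take a smooth nonnegative partition of unity $\vartheta_v(x)=\vartheta((x-v)/\delta)$ on $D$, indexed by $v\in\delta\ZZ^d\cap D$, with $\vartheta$ supported in $[-1,1]^d$. Let $\ell_v$ be the affine Taylor polynomial of $F$ at $v$. Then $|F-\ell_v|\le t/2$ on $D\cap\operatorname{supp}\vartheta_v$. Let $\psi:\RR\to[-1,1]$ be smooth and odd, with $\psi=1$ on $[\frac12,\infty)$. Define
\[
g=\sum_v\vartheta_v\,\psi(\ell_v/t).
\]
Then $|g|\le1$, and $g=\sgn(F)$ wherever $|F|\ge t$.

\emph{The cost of one term.} Let $G_v=|\nabla F(v)|$. Call $v$ \emph{active} if $G_v\delta>t$ and $|F(v)|\le t+\sqrt d\,G_v\delta$. If $v$ is not active, then $\psi(\ell_v/t)$ either varies on a scale of at least $\delta$ or is constant on $\operatorname{supp}\vartheta_v$. By \eqref{affine}, its term has seminorm at most $C/\delta$.

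If $v$ is active, let $J$ be the least integer with $2^Jt\ge G_v\delta$. The function $\psi_0=\psi-\psi(\cdot/2)$ is supported in $[-1,1]$, and
\[
\vartheta_v\,\psi(\ell_v/t)=\vartheta_v\,\psi\Big(\frac{\ell_v}{2^Jt}\Big)+\sum_{j=0}^{J-1}\vartheta_v\,\psi_0\Big(\frac{\ell_v}{2^jt}\Big).
\]
The first term has seminorm at most $C/\delta$. The $j$-th term is of the form in \eqref{affine}, where $S$ stretches by $G_v/(2^jt)\ge1/\delta$ along $\nabla F(v)$ and by $1/\delta$ in the orthogonal directions. Summing over $j$ and $v$,
\begin{equation}\label{sum}
|g|_V\le C\delta^{-d-1}+\frac Ct\sum_{v\text{ active}}G_v .
\end{equation}

\emph{Counting active points.} Assign to each active $v$ a coordinate $i$ with $|\partial_iF(v)|\ge G_v/\sqrt d$. Fix a lattice line in direction $i$, identify it with $[-1,1]$, and let $H$ be the restriction of $F$ to it. The active points on this line that were assigned $i$ satisfy $|H(v)|\le C\delta|H'(v)|$.

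For such a point let $I_v=\{y\in[-1,1]:|y-v|\le|H'(v)|/2\}$. This interval has length at least $|H'(v)|/2$. Since $H'$ is $1$-Lipschitz, $H'/H'(v)\in[\frac12,\frac32]$ on $I_v$. If $I_v$ meets $I_{v'}$, then $H'$ has one sign and is comparable to $H'(v)$ on their union. In that case
\[
c|H'(v)||v-v'|\le|H(v)-H(v')|\le C\delta|H'(v)|,
\]
so $|v-v'|\le C\delta$. The intervals therefore have bounded overlap, and $\sum_v|H'(v)|\le C$ along each line. There are $O(\delta^{1-d})$ lines. Since $\delta\asymp\sqrt t$, \eqref{sum} gives $|g|_V\le Ct^{-(d+1)/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By monotonicity in $B$ we may assume that $B$ is large. For the upper bound, apply Lemma \ref{sign} with $F=f_\rho$ and $t=CB^{-2/(d+1)}$. It gives $|g|_V\le B$ and
\[
\E(g)-\E(f_c)\le2t\,\rho_X\{|f_\rho|\le t\}\le Ct^{1+\theta}.
\]
For the lower bound, use the hard distribution without the flat part, with $h=(C_1B)^{-2/(d+1)}$ and $\epsilon=h^{1+\theta}/C_2$. If $|f|_V\le B$, then $\nu(f)\le1$. The population version of \eqref{atoms}, together with \eqref{cert}, gives
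\[
\E(f)-\E(-1)\ge-\epsilon a_++4\epsilon a_-+2\epsilon a_0\ge-\epsilon .
\]
Since $\E(-1)-\E(f_c)=2\epsilon$, we obtain $\E(f)-\E(f_c)\ge\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P}]
We use a Fourier truncation, in the spirit of \cite{LMZ,Liu}. Let $F$ have bounded norm in $X^{2,\infty}(D)$, and expand
\[
F=\sum_{k\in\NN^d}c_k\prod_{i=1}^d\sin\frac{\pi k_i(x_i+1)}2 .
\]
Then $\sum_kc_k^2\prod_ik_i^4\le C$. Let $F_M$ be the partial sum over $\|k\|_\infty\le M$. The Cauchy--Schwarz inequality and \eqref{ridge} give
\begin{equation}\label{FM}
\|F-F_M\|_\infty\le CM^{-3/2},\qquad|F_M|_V\le C\sum_{\|k\|_\infty\le M}|c_k|\|k\|_\infty^2\le CM^{1/2}.
\end{equation}

(b) Take $F=f_\rho$ and $M\asymp t^{-2/3}$ with $\|F-F_M\|_\infty\le t/2$. The function $g=2F_M/t$ has $|g|_V\le Ct^{-4/3}$, and $\pi g=f_c$ wherever $|f_\rho|\ge t$. Repeat the proof of the upper bound in Theorem \ref{T2} with $B_0=t^{-4/3}$ and $t=N^{-\gamma'/(1+\theta)}$.

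(a) The conditional risk $\frac{1+f_\rho}2(1-v)^\eta+\frac{1-f_\rho}2(1+v)^\eta$ has second derivative at least $\eta(\eta-1)/4$ on $(-1,1)$. Its minimizer is
\[
F=f_\rho^\phi=\tanh\frac{\operatorname{artanh}f_\rho}{\eta-1}.
\]
By the chain rule $F$ has bounded Korobov norm, and $c|f_\rho|\le|F|\le1-c$. Redefine $\Delta(f)=\E(\pi f)-\E(F)$, and $\Delta_z$ likewise. Then $\int(\pi f-F)^2d\rho_X\le C\Delta(f)$. For large $M$ we also have $|F_M|\le1$ and $\Delta(F_M)\le CM^{-3}$.

Use the nets $f_j$ and the numbers $a_j$ from the proof of Lemma \ref{sample}. Start the chain at the index $j_0$ with $4^{-j_0}\asymp a_{j_0}\asymp(B^s/N)^{2/(2+s)}$. The first link, from $F$ to $f_{j_0}$, has variance at most $C(\Delta(f)+4^{-j_0})$, and we apply Bernstein's inequality to it. By Hoeffding's inequality, each later link deviates by at most $C2^{-j}\sqrt{a_j\log N}$. These bounds sum geometrically because $s<2$. So with probability $1-1/N$, all $f\in V$ satisfy
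\[
\Delta(f)\le2\Delta_z(f)+C\big((1+|f|_V)^s/N\big)^{\frac2{2+s}}\log N .
\]
The exponent $2s/(2+s)$ of the seminorm is less than $1$. We can therefore argue as for Theorem \ref{T2}, with $g=F_M$, $B_0=M^{1/2}\asymp N^{1/(6+4s)}$ and $\lambda=CB_0^{-7}\log N$. This gives $\EE\Delta(f_{z,\lambda})\le CN^{-3/(3+2s)}\log N$.

At a misclassified point, $|\pi f-F|\ge c|f_\rho|$. Hence $\Exc(f)\le Ct^{1+\theta}+C\Delta(f)/t$ for every $t>0$. Taking expectations and optimizing in $t$ completes the proof.
\end{proof}

\end{document}
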